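\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{leftmargin=*}
\setlist[itemize]{leftmargin=*}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{asmpt}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\ii}{\mathrm{i}}

\title{Local Classification of Redundant Systems with Orthogonal Foliations for All Actuator Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines which redundant systems share the integrability recently found for signed-quadratic actuation maps. The task map is real analytic, the degree of redundancy is arbitrary, and the results hold locally near generic states. The distribution orthogonal to the constant-task fibers is proven to be integrable for all diagonal actuator weights exactly when, up to task coordinates, the map combines scalar outputs of disjoint actuator groups through an explicit normal form. This form consists of linear forms, their ratios and logarithms, and cross-ratios. For tasks of dimension at least two with Jacobian columns in general position, three families remain. With one degree of redundancy they reduce to the signed-quadratic model, up to a recalibration of each actuator. The classification also governs non-integrable systems. Every map has a canonical integrable extension, computed by differentiation and division, whose leaves are the reachable sets of pseudoinverse control when each weight is a generic function of its own actuator state. Finally, pseudoinverse control of the tool position of a serial revolute arm is proven to be completely nonholonomic for every choice of constant diagonal weights, provided that consecutive axes are distinct and the tool point is off the last axis.
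\end{abstract}

\section{Introduction}
\label{sec:introduction}

A redundant system can produce a given task velocity with infinitely many actuator velocities. The standard choice is the one of least weighted norm, which is given by the Jacobian pseudoinverse and is orthogonal to the constant-task fibers~\cite{whitney}. If this orthogonal distribution is integrable, its leaves form an \emph{orthogonal foliation}. Each leaf is then a local static right-inverse, and small closed task paths produce closed actuator paths. Otherwise the actuators drift along the fibers.

Klein and Huang analyzed this drift for a planar arm~\cite{klein}. Shamir and Yomdin reduced repeatability to a Lie bracket condition~\cite{shamir}, and Roberts and Maciejewski showed that even isolated repeatable surfaces are rare~\cite{roberts}. De Luca and Oriolo divided inversion schemes into holonomic, partially nonholonomic and completely nonholonomic ones, and gave examples~\cite{deluca}. Albu-Sch\"affer and Sachtler based a position-level theory of redundancy on orthogonal foliations, and approximated them numerically when they do not exist~\cite{albu}. The same geometry appears in overparameterized gradient flows. There, commuting gradients ensure integrability~\cite{li}, suitable symmetries produce conserved quantities~\cite{kunin,nguyen}, and the number of such quantities is the corank of a Lie algebra~\cite{marcotte}. The bracket criteria test one map with one metric. To our knowledge, the maps that pass the test for all weights have not been described.

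Franchi~\cite{franchi} proved that the signed-quadratic map $f(v)=A(v\odot|v|)$ of propeller-driven vehicles, with one degree of redundancy, has an orthogonal foliation defined by a logarithmic potential. He used its leaves to construct singularity-free right-inverses, a subject continued in~\cite{mizzoni}. The paper~\cite{franchi} describes this geometry as unique and contrasts it with the non-integrability of trigonometric kinematics, without formalizing either statement. Three questions arise. Which other systems have such a foliation? What remains of it for a system that does not? And can some special arm geometry or choice of weights retain a part of it?

The scope of our answers is as follows. Maps are real analytic, and the conclusions are local near generic states. We make no claim on singular states or on the global shape of the leaves. The classification concerns integrability for all diagonal weights. For a single metric no finite list can be expected, since every foliation by hypersurfaces is orthogonal to its own orthogonal trajectories. Moreover, a change of the unit in which one actuator is measured changes its weight~\cite{doty}. Integrability for all weights is therefore the part of the phenomenon that belongs to the mechanism itself.

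The contributions are the following.
\begin{enumerate}
\item \emph{Classification:} We give a normal form for all maps whose orthogonal distribution is integrable for all diagonal weights, and obtain their potentials by integration (Theorem~\ref{thm:classification}). The main step is a flat connection on the null-space bundle.

\item \emph{Uniqueness of the Signed-Quadratic Model:} If the task has dimension $m\ge2$ and any $m$ Jacobian columns are independent, only linear, projective and cross-ratio maps occur. With one degree of redundancy, the model of~\cite{franchi} is the only one, up to task coordinates and actuator recalibration (Corollary~\ref{cor:three}).

\item \emph{Potentials of an Arbitrary Map:} For generic state-dependent weights, all quantities conserved by the pseudoinverse of any map come from a canonical map in the above classification (Theorem~\ref{thm:closure}). An example shows that state dependence is needed.

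\item \emph{Revolute Arms:} If consecutive axes are distinct and the tool point is off the last axis, the pseudoinverse of the position task conserves no quantity at all (Theorem~\ref{thm:arms}). This holds for any number of joints, any link geometry and any constant diagonal weights.
\end{enumerate}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:slopes} derives the symmetries forced by integrability, and Section~\ref{sec:classification} proves the classification. Sections~\ref{sec:closure} and~\ref{sec:arms} treat arbitrary maps and revolute arms. Section~\ref{sec:summary} collects the results, and Section~\ref{sec:conclusion} states the remaining questions.

\section{Redundant Actuation Model}
\label{sec:model}

\begin{defn}[Kinetic Space and Task Map]
The \emph{kinetic space} $\cV\subseteq\R^n$ is a box, that is, a product of open intervals. A \emph{task map} is a finite family $f=(f_a)$ of real-analytic functions on $\cV$, not all constant. Its Jacobian $J$ has columns $J_i=\partial_if$ and kernel $\cN=\ker J$. Its \emph{rank} $m$ is the largest rank of $J$. Two task maps are \emph{equivalent} on a box, written $f\simeq h$, if their Jacobians have constant rank and the same kernel there.
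\end{defn}

Equivalent maps differ locally by a change of task coordinates. The signed-quadratic map is a task map on each open orthant.

A property holds \emph{near a generic state} if it holds on a box around each point of an open dense subset of $\cV$. In proving such a property we pass freely to smaller boxes, on which the relevant ranks are constant and the relevant nonzero analytic functions do not vanish.

\begin{defn}[Weights, Orthogonal Distribution, and Potentials]
\emph{Weights} are positive analytic functions $\mu_i(v_i)$, each depending only on its own actuator state. They define the metric $\sum_i dv_i^2/\mu_i$, the matrix $D_\mu=\operatorname{diag}(\mu_i)$ and the gradient $\nabla_\mu\ell=D_\mu\nabla\ell$. The \emph{orthogonal distribution} is
\[
\Delta_\mu=\operatorname{span}\{\nabla_\mu f_a\}.
\]
A \emph{potential} is a locally defined function $\Phi$ that is constant along $\Delta_\mu$, or equivalently satisfies
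\begin{equation}
J\,\nabla_\mu\Phi=0. \label{eq:potential}
\end{equation}
The \emph{Lie rank} $L(\mu)$ is the largest dimension, over $\cV$, of the span of the fields $\nabla_\mu f_a$ and their iterated Lie brackets.
\end{defn}

The motions generated by the weighted pseudoinverse are the curves tangent to $\Delta_\mu$. By analyticity, the ranks $m$ and $L(\mu)$ are attained on an open dense set. The theorems of Frobenius and Chow--Rashevskii~\cite{agrachev} then give two facts near a generic state:
\begin{itemize}
\item There are $n-L(\mu)$ independent analytic potentials, and every potential is locally a function of them.
\item The connected components of their common level sets are the sets reachable by pseudoinverse motions within the box.
\end{itemize}
We call $\Delta_\mu$ \emph{integrable} if $L(\mu)=m$, and \emph{completely nonholonomic} if $L(\mu)=n$.

\begin{lem}[Weighted Bracket]
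\label{lem:bracket}
For covector fields $\alpha,\beta$, written as columns, $[D_\mu\alpha,D_\mu\beta]=D_\mu[\alpha,\beta]_\mu$, where
\begin{equation}
[\alpha,\beta]_\mu=\sum_{i=1}^n\mu_i\,(\alpha_i\,\partial_i\beta-\beta_i\,\partial_i\alpha).
\label{eq:bracket}
\end{equation}
For analytic functions $\ell,h$ this gives
\begin{equation}
[d\ell,dh]_\mu=\sum_{i=1}^n\mu_i\,S_i(\ell,h),
\label{eq:linear}
\end{equation}
where $S_i(\ell,h)=0$ if $\partial_i\ell\equiv0$, and
\begin{equation}
S_i(\ell,h)=(\partial_i\ell)^2\,d\!\left(\frac{\partial_ih}{\partial_i\ell}\right)
\quad\text{where }\partial_i\ell\ne0.
\label{eq:S}
\end{equation}
\end{lem}
\begin{proof}
The $j$-th component of the Lie bracket is
\[
\sum_i\mu_i\big(\alpha_i\partial_i(\mu_j\beta_j)-\beta_i\partial_i(\mu_j\alpha_j)\big).
\]
The derivative of $\mu_j$ occurs only for $i=j$, with the factor $\alpha_j\beta_j-\beta_j\alpha_j=0$. This proves~\eqref{eq:bracket}. Hence~\eqref{eq:linear} holds with $S_i=\partial_i\ell\,d(\partial_ih)-\partial_ih\,d(\partial_i\ell)$, and~\eqref{eq:S} is the quotient rule.
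\end{proof}

\section{Slopes and Separable Symmetries of the Fibers}
\label{sec:slopes}

\subsection{The Slope Criterion}

\begin{defn}[Slopes]
The \emph{slopes} of $f$ are the ratios $\partial_if_c/\partial_if_a$ with $\partial_if_a\not\equiv0$. The map is \emph{slope-closed} if every slope is a function of $f$ near a generic state.
\end{defn}

Thus $f$ is slope-closed when the direction in which each actuator moves the task depends only on the current task. The magnitude of that effect may vary along the fiber. By the chain rule, if $f$ is slope-closed, the slopes of any family of functions of $f$ are again functions of $f$.

\begin{prop}[Necessity of the Slope Criterion]
\label{prop:slopes}
If $\Delta_\mu$ is integrable for $n$ linearly independent constant vectors $\mu$, then $f$ is slope-closed.
\end{prop}
\begin{proof}
At a state of rank $m$, the sum $\sum_i\mu_iS_i(f_a,f_c)$ lies in the row space of $J$ for each of these vectors. Hence so does each $S_i(f_a,f_c)$. By~\eqref{eq:S}, the differential of each slope annihilates $\cN$.
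\end{proof}

\begin{lem}[Derivatives of Null-Space Fields]
\label{lem:nu}
Let $f$ be slope-closed and $J_l\not\equiv0$. Near a generic state there is an analytic one-form $\nu_l$ such that every vector field $b$ with values in $\cN$ satisfies
\begin{equation}
J\,\partial_lb=\nu_l(b)\,J_l. \label{eq:nu}
\end{equation}
\end{lem}
\begin{proof}
Differentiating $\sum_ib_i\partial_if=0$ with respect to $v_l$ gives $J\partial_lb=-\sum_ib_i\partial_iJ_l$. Choose $a$ with $\partial_lf_a\ne0$. The entries of $J_l/\partial_lf_a$ are slopes, so their derivatives along $b$ vanish. Thus~\eqref{eq:nu} holds with $\nu_l=-d\ln|\partial_lf_a|$.
\end{proof}

\subsection{Modules and the Flat Null-Space Connection}

\begin{defn}[Modules and Separable Fields]
A \emph{module map} is a map $x=G(v)$ with components $x_s=G_s(v_{B_s})$, $s=1,\dots,r$, where the sets $B_s\subseteq\{1,\dots,n\}$ are disjoint and each $G_s$ is analytic with nowhere vanishing gradient. A vector field is \emph{separable} if it has the form $\sum_s\xi_s(x_s)\partial_s$.
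\end{defn}

The next lemma merges actuators that act in parallel. Its last step is Leontief's argument for functional separability~\cite{leontief}.

\begin{lem}[Reduction to Modules]
\label{lem:modules}
Near a generic state, a slope-closed map factors as $f=F\circ G$, where $G$ is a module map, $F$ is slope-closed, and the columns of $dF$ are nonzero and pairwise independent.
\end{lem}
\begin{proof}
Discard the variables on which $f$ does not depend. Partition the remaining indices into classes $B_1,\dots,B_r$ of identically parallel columns.

Let $i,j\in B_s$ and write $J_j=\rho J_i$. Apply~\eqref{eq:nu} to $b=e_j-\rho e_i$ and to an index $l\notin B_s$:
\[
-(\partial_l\rho)\,J_i=\nu_l(b)\,J_l.
\]
These two columns are independent, so $\partial_l\rho=0$. The hyperplane $\cN\cap\R^{B_s}$ of $\R^{B_s}$ therefore depends only on $v_{B_s}$.

Choose $a$ with $\partial_if_a\neq0$, and obtain $G_s$ from $f_a$ by freezing the variables outside $B_s$. The kernel of $dG_s$ in $\R^{B_s}$ is this hyperplane. Hence $\ker dG\subseteq\cN$, and locally $f=F\circ G$. Finally, $J_i=\partial_iG_s\,\partial_sF$ for $i\in B_s$. This gives the claim on the columns and shows that $F$ has the same slopes as $f$.
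\end{proof}

\begin{thm}[Separable Symmetry of the Fibers]
\label{thm:flat}
Let $F$ be a slope-closed map of rank $m$ in $r$ variables, with nonzero and pairwise independent Jacobian columns. Near a generic state, the separable fields with values in $\ker dF$ form a Lie algebra $\fg$ of dimension $r-m$, and they span $\ker dF$ at every point.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:nu} to $F$. For a section $b$ of the vector bundle $\ker dF$, define
\[
\mathsf D_lb=\partial_lb-\nu_l(b)\,e_l .
\]
By~\eqref{eq:nu} this is again a section. The Leibniz rule holds because $\nu_l$ is a one-form, so $\mathsf D$ is a linear connection on $\ker dF$.

Its curvature $(\mathsf D_l\mathsf D_j-\mathsf D_j\mathsf D_l)b$ lies in $\ker dF$. For $i\notin\{j,l\}$, its $i$-th component is $\partial_l\partial_jb_i-\partial_j\partial_lb_i=0$. It is thus a linear relation between the columns $j$ and $l$, and must vanish. The connection is flat. On a box, its parallel sections form a space of dimension $r-m$ and span the bundle.

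A parallel section satisfies $\partial_lb_i=0$ for $i\ne l$, so it is separable. Conversely, if a section $b$ is separable, then $\mathsf D_lb$ is a multiple of $e_l$ lying in $\ker dF$. It vanishes because the column $l$ is nonzero. The parallel sections are therefore exactly the elements of $\fg$. Lie brackets preserve both separability and tangency to the fibers, so $\fg$ is a Lie algebra.
\end{proof}

\section{Classification of the Orthogonal Foliations}
\label{sec:classification}

\subsection{The Normal Form}

\begin{defn}[Normal Form]
\label{def:normal}
Partition $\{1,\dots,r\}$ into sets $I_0,I_1,\dots,I_\sigma$ and $K_1,\dots,K_\tau$, where $\sigma,\tau\ge0$, the set $I_0$ may be empty, and $|K_l|\ge3$. Let $A_0,\dots,A_\sigma$ be constant matrices, and put $y^j=A_jx_{I_j}$ for $j\ge1$. The associated \emph{normal form} is the map with components
\begin{align}
&A_0\big(x_{I_0},\ln|y^1_1|,\dots,\ln|y^\sigma_1|\big), \label{eq:nf1}\\
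&y^j_a/y^j_1,\qquad 1\le j\le\sigma,\ a\ge2, \label{eq:nf2}\\
&\frac{(x_a-x_c)(x_b-x_d)}{(x_a-x_d)(x_b-x_c)},\quad a,b,c,d\in K_l\text{ distinct}. \label{eq:nf3}
\end{align}
It is defined where each $y^j_1$ is nonzero and the variables within each $K_l$ are pairwise distinct.
\end{defn}

Write $E_j=\sum_{i\in I_j}x_i\partial_i$. We identify $\R^{I_j}$ with the constant fields in the variables $x_{I_j}$. We also identify the domain of $A_0$ with
\[
\mathfrak a=\R^{I_0}\oplus\R E_1\oplus\dots\oplus\R E_\sigma .
\]

\begin{lem}[Null-Space of the Normal Form]
\label{lem:kernel}
The kernel of a normal form is spanned by the following separable fields:
\begin{itemize}
\item the elements of $U_0=\ker A_0\subseteq\mathfrak a$;
\item the elements of $U_j=\ker A_j\subseteq\R^{I_j}$, for $j\ge1$;
\item the M\"obius fields $\sum_{i\in K_l}x_i^k\partial_i$, for $k=0,1,2$.
\end{itemize}
\end{lem}
\begin{proof}
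The cross-ratios on $K_l$ have rank $|K_l|-3$ and are annihilated by the three independent M\"obius fields. A vector annihilates the ratios~\eqref{eq:nf2} exactly when each of its $I_j$-components lies in $\lambda_jE_j+U_j$ for some $\lambda_j$. The derivative of $\ln|y^j_1|$ along it is then $\lambda_j$. It also annihilates~\eqref{eq:nf1} exactly when its $I_0$-component, together with $(\lambda_j)$, lies in $U_0$.
\end{proof}

We use Lie's classification on the line~\cite[Ch.~2]{olver}. A finite-dimensional Lie algebra of analytic vector fields on an interval, not all vanishing at a given point, equals
\begin{equation}
\langle\partial\rangle,\qquad\langle\partial,x\partial\rangle,\qquad\text{or}\qquad\langle\partial,x\partial,x^2\partial\rangle
\label{eq:lie}
\end{equation}
in a suitable analytic coordinate near that point. The last algebra is isomorphic to $\mathfrak{sl}_2(\R)$.

\begin{prop}[Reduction to Normal Form]
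\label{prop:normal}
Let $F$ be as in Theorem~\ref{thm:flat}. Near a generic state, after a separate change of coordinate in each variable, $F$ is equivalent to a normal form with $U_j\ne0$ for all $j\ge1$.
\end{prop}
\begin{proof}
Taking the $i$-th component is a homomorphism $\pi_i$ from $\fg$ onto a Lie algebra $\fg_i$ of fields on an interval. Choose coordinates in which each nonzero $\fg_i$ has a form~\eqref{eq:lie}. Let $K$ be the set of indices with $\dim\fg_i=3$.

Write a Levi decomposition $\fg=\mathfrak s+\mathfrak r$, with $\mathfrak s$ semisimple and $\mathfrak r$ the radical. For $i\in K$, the image $\pi_i(\mathfrak r)$ is a solvable ideal of $\mathfrak{sl}_2(\R)$, hence zero. For $i\notin K$, the algebra $\fg_i$ is solvable, hence $\pi_i(\mathfrak s)=0$. So $\mathfrak s$ and $\mathfrak r$ act on disjoint sets of variables.

\emph{1) The semisimple part.} For $i\in K$, the map $\pi_i$ is an isomorphism on one simple ideal of $\mathfrak s$ and vanishes on the others. Group the indices into sets $K_l$ according to this ideal. Within one set, the isomorphisms $\pi_i$ differ by automorphisms of $\mathfrak{sl}_2(\R)$. Every such automorphism is conjugation by an element of $\mathrm{PGL}_2(\R)$, and is therefore induced by a M\"obius change of $x_i$. After these changes the ideal is spanned by the M\"obius fields on $K_l$. They are pointwise independent by Theorem~\ref{thm:flat}, so $|K_l|\ge3$.

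\emph{2) The radical.} For $i\notin K$ and $\xi\in\mathfrak r$, write
\[
\pi_i(\xi)=\big(\chi_i(\xi)\,x_i+c_i(\xi)\big)\partial_i,
\]
with linear forms $\chi_i,c_i$. Let $I_0$ be the set of indices with $\chi_i=0$. Group the others into sets $I_1,\dots,I_\sigma$ on which $\chi_i$ is the same form $\chi^j$. Then
\[
\mathfrak r\subseteq\mathfrak a\oplus\R^{I_1}\oplus\dots\oplus\R^{I_\sigma}.
\]
Choose $\xi^*\in\mathfrak r$ for which the numbers $\chi^j(\xi^*)$ are distinct and nonzero. Shift the variables in $I_1,\dots,I_\sigma$ so that $\xi^*\in\mathfrak a$.

The operator $[\xi^*,\cdot\,]$ is zero on $\mathfrak a$ and is multiplication by $-\chi^j(\xi^*)$ on $\R^{I_j}$. It preserves $\mathfrak r$, so $\mathfrak r$ splits along these eigenspaces:
\[
\mathfrak r=U_0\oplus U_1\oplus\dots\oplus U_\sigma .
\]
For $j\ge1$ we have $U_j\ne\R^{I_j}$, since no column of $dF$ vanishes. We also have $U_j\neq0$, since for $i\in I_j$ the algebra $\fg_i$ has dimension two while $\pi_i(U_0)\subseteq\langle x_i\partial_i\rangle$. Choose matrices $A_j$ with independent rows and kernels $U_j$. By Lemma~\ref{lem:kernel}, the kernel of the resulting normal form is spanned by $\fg$, as is $\ker dF$.
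\end{proof}

\subsection{Potentials and the Classification Theorem}

The converse direction is the Noether-type passage from symmetries to conserved quantities~\cite{kunin,nguyen}, applied to module outputs.

\begin{prop}[Explicit Potentials]
\label{prop:potentials}
Let $f=F\circ G$ have constant rank $m$, where $G$ is a module map and $\ker dF$ is spanned by separable fields. For any weights, put $Z_s=\nabla_\mu G_s$. The following are locally $n-m$ independent potentials:
\begin{enumerate}
\item the variables outside $\bigcup_sB_s$ and, for each $s$, any $|B_s|-1$ independent functions of $v_{B_s}$ that are constant along $Z_s$;
\item for each $\xi$ in a frame of $\ker dF$ made of separable fields, a function
\begin{equation}
\Phi_\xi=\sum_{s=1}^r\Phi_s(v_{B_s}),\qquad d\Phi_s(Z_s)=\xi_s\circ G_s .
\label{eq:Phi}
\end{equation}
\end{enumerate}
\end{prop}
\begin{proof}
The field $Z_s$ is nowhere zero and involves only $v_{B_s}$. All the listed functions therefore exist by the flow-box theorem. Since $\nabla_\mu f_a=\sum_s(\partial_sF_a)Z_s$, the $n-r$ functions of the first kind are potentials. For the second kind,
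\[
d\Phi_\xi(\nabla_\mu f_a)=\sum_s\xi_s\,\partial_sF_a=0.
\]
The differentials of the first kind are independent and annihilate all the $Z_s$. The $r-m$ differentials $d\Phi_\xi$ have independent restrictions to the span of the $Z_s$. Hence all $n-m$ are independent.
\end{proof}

\begin{thm}[Classification]
\label{thm:classification}
For an analytic task map $f$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\Delta_\mu$ is integrable for $n$ linearly independent constant weight vectors.
\item $\Delta_\mu$ is integrable for all weights, constant or not.
\item $f$ is slope-closed.
\item Near a generic state, $f\simeq F\circ G$ with $G$ a module map and $F$ a normal form.
\end{enumerate}
If they fail, the constant weights that give integrability lie in a proper linear subspace of $\R^n$.
\end{thm}
\begin{proof}
Proposition~\ref{prop:slopes} gives (a)$\Rightarrow$(c). Lemma~\ref{lem:modules} and Proposition~\ref{prop:normal} give (c)$\Rightarrow$(d), after the coordinate changes are absorbed into $G$. Equivalent maps have the same orthogonal distribution. So under (d), Lemma~\ref{lem:kernel} and Proposition~\ref{prop:potentials} provide $n-m$ independent potentials near a generic state, which gives (b). The implication (b)$\Rightarrow$(a) is immediate, and the last statement is the negation of (a).
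\end{proof}

\begin{cor}[Three Families in General Position]
\label{cor:three}
Let $2\le m<n$, and let any $m$ columns of $J$ be independent at generic states. Then $\Delta_\mu$ is integrable for all weights if and only if, near a generic state and after recalibrations $x_i=g_i(v_i)$, the map $f$ is equivalent to one of the following:
\begin{enumerate}
\item a \emph{linear} map $Ax$, with $A\in\R^{m\times n}$;
\item a \emph{projective} map $(y_2/y_1,\dots,y_{m+1}/y_1)$, with $y=Ax$ and $A\in\R^{(m+1)\times n}$;
\item the \emph{cross-ratios} of $x_1,\dots,x_n$, with $n=m+3$.
\end{enumerate}
If $n=m+1$, the first form suffices. In that case $f\simeq A(\tilde v\odot|\tilde v|)$ in the actuator coordinates $\tilde v_i=\operatorname{sign}(x_i)\sqrt{|x_i|}$.
\end{cor}
\begin{proof}
The three maps are normal forms, which proves sufficiency. For necessity, the modules of Lemma~\ref{lem:modules} are single actuators, since the columns are pairwise independent. Apply Proposition~\ref{prop:normal}.

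For a set $I$ of indices, let
\[
\kappa(I)=\dim\operatorname{pr}_I\cN-\dim(\cN\cap\R^I),
\]
where $\operatorname{pr}_I$ is the coordinate projection. If $\cN\cap\R^I\ne0$, general position forces $|I|>m$. The two dimensions are then $\min(n-m,|I|)$ and $|I|-m$, so
\begin{equation}
\kappa(I)=\min(m,\,n-|I|). \label{eq:kappa}
\end{equation}

If $\tau\ge1$, Lemma~\ref{lem:kernel} gives $\kappa(K_1)=0$. Hence $K_1$ contains all indices, and we obtain the third form. If $\tau=\sigma=0$, we obtain the first.

In the remaining case $U_1\ne0$ and $\operatorname{pr}_{I_1}\cN\subseteq U_1+\R E_1$, so $\kappa(I_1)\le1$. By~\eqref{eq:kappa}, at most one index lies outside $I_1$. Thus $\sigma=1$, since every $I_j$ with $j\geq1$ has more than $m$ elements. The space $U_0$ contains $\xi^*$, whose $E_1$-component is nonzero. If $I_0$ is empty, then $U_0=\R E_1$, which gives the second form.

If $I_0=\{i\}$, then $\partial_i\notin U_0$, so $U_0$ is spanned by $E_1+c\,\partial_i$ for some $c$. Here $c\ne0$ because $\kappa(I_1)=1$. Replacing $x_i$ by $e^{x_i/c}$ turns this field into $\sum_{k=1}^nx_k\partial_k$, which again gives the second form.

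Finally, if $n=m+1$, then $\dim\fg=1$ and so $\tau=\sigma=0$.
\end{proof}

For $n=m+1$, general position is the strict redundancy assumption of~\cite{franchi}. For $m=2$, the curves traced by single actuators form a web in the task plane. Corollary~\ref{cor:three} then yields pencils of lines and Bol's exceptional $5$-web, which is the list in Bol's classical theorem on hexagonal webs~\cite{pereira}.

\begin{rem}[Physical Interpretation]
Take $G_i=v_i|v_i|$, unit weights, and $\xi=b\in\ker A$. Then~\eqref{eq:Phi} gives
\[
\Phi_b=\tfrac12\sum_ib_i\operatorname{sign}(v_i)\ln|v_i|,
\]
which is half the potential of~\cite{franchi}. The projective family contains the model $f=v_0^2A\beta$ of propellers with pitches $\beta_i$ driven at a common speed $v_0>0$, as is seen by setting $x_0=v_0^{-2}$. For constant weights it has the potentials $v_0^2/(2\mu_0)-\sum_i\beta_i^2/\mu_i$ and $\sum_ib_i\beta_i/\mu_i$, with $b\in\ker A$.
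\end{rem}

\section{Slope Closure and the Potentials of an Arbitrary Map}
\label{sec:closure}

A non-integrable system may still have some potentials. We now show that, for generic weights, they all come from Theorem~\ref{thm:classification}.

\begin{defn}[Slope Closure]
Put $f^{(0)}=f$, and obtain $f^{(t+1)}$ by appending to $f^{(t)}$ all its slopes. These are finite families of quotients of analytic functions. Let $T\le n-m$ be the first index for which $f^{(T)}$ and $f^{(T+1)}$ have the same generic rank. The \emph{slope closure} of $f$ is $\hat f=f^{(T)}$, and $\hat m$ denotes its rank.
\end{defn}

Let $\cV'$ be the open dense set on which none of the denominators used in this construction vanishes. On each box in $\cV'$, the map $\hat f$ is slope-closed by the choice of $T$. It is the smallest such extension: if $f$ is a function of a slope-closed map $h$, then so is each $f^{(t)}$.

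\begin{thm}[Exact Degree of Nonholonomy]
\label{thm:closure}
Let $f$ be an analytic task map.
\begin{enumerate}
\item For all weights, $L(\mu)\le\hat m$.
\item There exist a state $v^0$, an integer $N$, and a nonzero polynomial $P$ in the derivatives $\mu_i^{(j)}(v_i^0)$, $0\le j\le N$, such that $L(\mu)=\hat m$ whenever $P\ne0$.
\end{enumerate}
In the second case, near a generic state, the reachable sets of $f$ are the leaves of the orthogonal foliation of $\hat f$. Every potential of $f$ is then locally a function of the $n-\hat m$ potentials that Proposition~\ref{prop:potentials} provides for $\hat f$.
\end{thm}
\begin{proof}
\emph{1)} By Theorem~\ref{thm:classification}, the map $\hat f$ has $n-\hat m$ independent potentials near a generic state. They are potentials of $f$, since $\hat f$ contains $f$. This proves the inequality. It also proves the final assertions when equality holds.

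\emph{2)} Consider pairs $(\mu,v)$ in which the weights are only required to be defined near the state $v$. Let $\Omega_\mu(v)$ be the span at $v$ of the $df_a$ and their iterated brackets~\eqref{eq:bracket}. By Lemma~\ref{lem:bracket}, $D_\mu\Omega_\mu(v)$ is the span of the corresponding Lie brackets. Let $L^*$ be the largest dimension of $\Omega_\mu(v)$ over all pairs, and call a pair \emph{maximal} if it attains $L^*$.

If $(\mu,v^0)$ is maximal, then $L^*$ brackets remain independent near $v^0$. So $(\mu,v)$ is maximal for all nearby $v$. There $D_\mu\Omega_\mu$ is an involutive distribution of constant rank, and the sections of $\Omega_\mu$ are closed under~\eqref{eq:bracket}.

We claim that, for $0\le t\le T$ and every maximal pair $(\mu,v^0)$ with $v^0\in\cV'$,
\begin{equation}
d\ell(v^0)\in\Omega_\mu(v^0)\quad\text{for all }\ell\in f^{(t)}.
\label{eq:claim}
\end{equation}
This holds for $t=0$. Assume it for some $t<T$. Fix such a pair, functions $\ell,h\in f^{(t)}$, and an index $i$ with $\partial_i\ell\not\equiv0$.

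Put $u=v_i-v_i^0$, and obtain $\tilde\mu$ from $\mu$ by adding $u^k/k!$ to $\mu_i$. The value of a bracket at $v^0$ involves finitely many derivatives of the weights. For large $k$, the values of the $L^*$ brackets spanning $\Omega_\mu(v^0)$ are therefore unchanged. Since $L^*$ cannot be exceeded, $(\tilde\mu,v^0)$ is maximal and
\begin{equation}
\Omega_{\tilde\mu}(v^0)=\Omega_\mu(v^0). \label{eq:same}
\end{equation}

Define $\gamma_0=[d\ell,dh]_\mu$ and $\gamma_{j+1}=[d\ell,\gamma_j]_\mu$. Define $\tilde\gamma_j$ in the same way from $\tilde\mu$. The induction hypothesis, applied at all states near $v^0$, shows that $d\ell$ and $dh$ are sections of both $\Omega_\mu$ and $\Omega_{\tilde\mu}$. Hence $\gamma_j(v^0)$ and $\tilde\gamma_j(v^0)$ both lie in the space~\eqref{eq:same}.

For $0\le j\le k$ we have, modulo multiples of $u^{k-j+1}$,
\begin{equation}
\tilde\gamma_j-\gamma_j\equiv\frac{u^{k-j}}{(k-j)!}\,(\mu_i\,\partial_i\ell)^j\,S_i(\ell,h).
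\label{eq:jet}
\end{equation}
For $j=0$ this follows from~\eqref{eq:linear}. For the next value of $j$, note that $\tilde\gamma_{j+1}-\gamma_{j+1}$ differs from $[d\ell,\tilde\gamma_j-\gamma_j]_\mu$ by a multiple of $u^k$. In this bracket, the only term that lowers the order in $u$ is $\mu_i\,\partial_i\ell\,\partial_i(\tilde\gamma_j-\gamma_j)$. This proves~\eqref{eq:jet}.

Evaluating~\eqref{eq:jet} at $v^0$ for $j=k$ shows that $S_i(\ell,h)(v^0)\in\Omega_\mu(v^0)$. By~\eqref{eq:S}, the differential of the slope $\partial_ih/\partial_i\ell$ lies there too. This proves~\eqref{eq:claim} for $t+1$.

Now choose a maximal pair with $v^0\in\cV'$ and $\operatorname{rank}d\hat f(v^0)=\hat m$. This is possible because such states are dense and maximality persists at nearby states. By~\eqref{eq:claim}, some $\hat m$ brackets are independent at $v^0$. By~\eqref{eq:bracket}, a nonzero minor of their values is a polynomial in finitely many derivatives of the weights at $v^0$. Take it as $P$.
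\end{proof}

In particular, equality holds for almost all weights of the form $\mu_i=e^{Q_i(v_i)}$, with polynomials $Q_i$ of degree at most $N$.

\begin{rem}[Interacting Propellers]
On the positive orthant, let $x_i=v_i^2$ and $f=Ax+c\,v_1v_2$, where $c$ and the first column $a_1$ of $A$ are independent. The direction of $J_1=2v_1a_1+v_2c$ determines $\rho=v_2/v_1$. The first column of $(f,\rho)$ is $\big(v_1(2a_1+\rho c),-\rho/v_1\big)$, and its direction then determines $v_1$. Since $(x_1,x_2,Ax)$ is slope-closed, it is equivalent to $\hat f$. For generic weights, the potentials are therefore generated by the $\Phi_b$ with $b\in\ker A$ and $b_1=b_2=0$, however small $c$ is. Under the assumptions of~\cite{franchi}, none survives.
\end{rem}

\begin{rem}[Necessity of State-Dependent Weights]
\label{rem:constant}
Constant weights suffice in Theorem~\ref{thm:classification}, but not in Theorem~\ref{thm:closure}. Take the variables $(v_1,v_2,t_1,t_2,t_3)$, put $y_j=v_2(v_1-t_jv_2)$, and let
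\[
f=(1/y_1-1/y_2,\ 1/y_1-1/y_3)
\]
on a box where the $y_j$ do not vanish. The fields
\begin{align*}
H&=v_1\partial_{v_1}-v_2\partial_{v_2}+2\textstyle\sum_jt_j\partial_{t_j},\\
X&=v_2\partial_{v_1}+\textstyle\sum_j\partial_{t_j},\qquad
Y=v_1\partial_{v_2}-\textstyle\sum_jt_j^2\partial_{t_j}
\end{align*}
annihilate $f$, because $Hy_j=Xy_j=0$ and $Y(1/y_j)=-1/v_2^2$. For any constant weights, $H$ and $\mu_1X+\mu_2Y$ are weighted gradients. By~\eqref{eq:potential}, $L(\mu)\le3$.

On the other hand, the slope in $v_1$ is
\[
\frac{\partial_1f_1}{\partial_1f_2}=\frac{f_1\,(2/y_1-f_1)}{f_2\,(2/y_1-f_2)}.
\]
Together with $f$ it determines all the $y_j$. The slope $\partial_2y_2/\partial_2y_1=(2y_2-v_1v_2)/(2y_1-v_1v_2)$ then determines $v_1v_2$. Hence $\hat m\ge4$.
\end{rem}

\section{Complete Nonholonomy of Revolute Arms}
\label{sec:arms}

Theorem~\ref{thm:closure} leaves room for additional potentials when the weights are constant, which is the usual choice in robotics. For revolute arms we exclude them by a direct argument.

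\subsection{Twists and Their Harmonics}

\begin{defn}[Revolute Arm]
Let $\Lambda_1,\dots,\Lambda_n$ be oriented lines in $\R^3$, and let $R_j$ be the rotation about $\Lambda_j$ by the joint angle $v_j$. The \emph{position task} of a tool point $p_0\in\R^3$ is
\[
p(v)=R_1R_2\cdots R_n\,p_0,\qquad v\in\R^n .
\]
We write $q_j=R_{j+1}\cdots R_np_0$, which depends only on $v_{j+1},\dots,v_n$.
\end{defn}

\begin{asmpt}[No Trivial Joints]
\label{asmpt:arm}
$\Lambda_j\ne\Lambda_{j+1}$ as unoriented lines for all $j<n$, and $p_0\notin\Lambda_n$.
\end{asmpt}

Under this assumption, $q_j\notin\Lambda_j$ at generic states. This holds for $j=n$. If $q_{j+1}\notin\Lambda_{j+1}$, then $q_j=R_{j+1}q_{j+1}$ describes a circle as $v_{j+1}$ varies, and a circle is not contained in $\Lambda_j$.

A \emph{twist} is a field $\zeta(q)=\omega\times q+\delta$ with $\omega,\delta\in\mathbb C^3$, and $\omega$ is its \emph{angular part}. Dot and cross products are extended bilinearly. Let $\xi_j$ be the real twist generating $R_j$. For a rigid motion $R$ with linear part $\bar R$, put $(R^*\zeta)(q)=\bar R^{-1}\zeta(Rq)$.

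Fix $j$ and place the origin on $\Lambda_j$. Take a right-handed orthonormal frame $(u_1,u_2,u)$ with $u$ along $\Lambda_j$, and put $u_\pm=u_1\pm\ii u_2$. Then
\begin{equation}
u_\pm\cdot u_\pm=u_\pm\cdot u=0,\qquad u\cdot u=1. \label{eq:null}
\end{equation}
Every twist is the sum of its three \emph{harmonics relative to} $\Lambda_j$,
\[
\zeta^\pm(q)=\alpha_\pm u_\pm\times q+\beta_\pm u_\pm,\quad
\zeta^0(q)=\alpha_0u\times q+\beta_0u .
\]
With $z_j=e^{\ii v_j}$ we have $\bar R_j^{-1}u_\pm=z_j^{\pm1}u_\pm$, and so
\begin{equation}
R_j^*\zeta=z_j\,\zeta^++\zeta^0+z_j^{-1}\zeta^- . \label{eq:harm}
\end{equation}

\begin{lem}[Harmonics at a Point off the Axis]
\label{lem:harm}
Take harmonics relative to $\Lambda_j$, and let $q\in\R^3\setminus\Lambda_j$. For either sign and any twists $\zeta,\eta$:
\begin{enumerate}
\item If $\zeta^\pm(q)=0$, then $\zeta^\pm=0$.
\item If $\zeta^0(q)+\eta^\pm(q)=0$, then $\zeta^0$ has zero angular part.
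\item If $\Lambda_{j-1}\ne\Lambda_j$, then $\xi_{j-1}^\pm\ne0$.
\end{enumerate}
\end{lem}
\begin{proof}
By conjugation it suffices to treat the upper sign. Write $q=su+\rho u_++\bar\rho u_-$, where $\rho\ne0$. From $u\times u_\pm=\mp\ii u_\pm$ and $u_+\times u_-=-2\ii u$ we get
\begin{align*}
\zeta^+(q)&=(\ii\alpha_+s+\beta_+)\,u_+-2\ii\alpha_+\bar\rho\,u,\\
\zeta^0(q)&=-\ii\alpha_0\rho\,u_++\ii\alpha_0\bar\rho\,u_-+\beta_0\,u .
\end{align*}
The first line proves 1). Comparing the $u_-$-components proves 2). For 3), the harmonics $\xi_{j-1}^\pm$ are conjugate. If one vanishes, then $\xi_{j-1}=\xi_{j-1}^0$, whose zero set is empty or equal to $\Lambda_j$. But the zero set of $\xi_{j-1}$ is $\Lambda_{j-1}$.
\end{proof}

\subsection{Absence of Potentials}

\begin{thm}[Complete Nonholonomy]
\label{thm:arms}
Fix any constant weights. The orthogonal distribution of the position task of a revolute arm is completely nonholonomic if and only if Assumption~\ref{asmpt:arm} holds.
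\end{thm}
\begin{proof}
If $\Lambda_j=\Lambda_{j+1}$, one of the functions $v_j/\mu_j\pm v_{j+1}/\mu_{j+1}$ is a potential. If $p_0\in\Lambda_n$, then $v_n$ is a potential. So the assumption is necessary.

We prove sufficiency by induction on $n$. For $n=1$ we have $\partial_1p\ne0$. Let $n\ge2$ and suppose that $c=n-L(\mu)\ge1$.

\emph{1) The first joint.} Multiplying~\eqref{eq:potential} by $\bar R_1^{-1}$ gives
\begin{equation}
\mu_1\,\partial_1\Phi\;\xi_1(q_1)+\sum_{j\ge2}\mu_j\,\partial_j\Phi\;\partial_jq_1=0 .
\label{eq:frame1}
\end{equation}
A potential independent of $v_1$ is thus a potential of the arm formed by the joints $2,\dots,n$. It is locally constant by the induction hypothesis.

The coefficients of~\eqref{eq:frame1} do not depend on $v_1$, so $\partial_1$ maps potentials to potentials. Let $\Psi=(\Phi_1,\dots,\Phi_c)$ be a full set of independent potentials near a generic state. Then $\partial_1\Psi=h(\Psi)$ for an analytic vector field $h$ on an open subset of $\R^c$. If $c\ge2$ or $h\equiv0$, then $h$ has a nonconstant first integral on some open set. This would give a nonconstant potential independent of $v_1$. Hence $c=1$ and $h\not\equiv0$. On a smaller box, a function $\Phi$ of $\Phi_1$ satisfies $\mu_1\partial_1\Phi=1$.

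The field $b=\nabla_\mu\Phi$ has $b_1=1$ and is independent of $v_1$. The covector $d\Phi$ annihilates $n-1$ independent Lie brackets, whose entries are trigonometric polynomials. By Cramer's rule, each $b_j$ is a rational function of $z_2,\dots,z_n$. An identity between such functions on an open set of real angles is an identity of rational functions. We may therefore compare Laurent coefficients, on which $\partial_j=\ii z_j\,\partial/\partial z_j$ acts term by term.

\emph{2) The second joint.} Since $q_1=R_2q_2$, multiplying~\eqref{eq:frame1} by $\bar R_2^{-1}$ gives
\begin{equation}
(R_2^*\xi_1+b_2\,\xi_2)(q_2)+\sum_{j\ge3}b_j\,\partial_jq_2=0 .
\label{eq:frame2}
\end{equation}
Expand at $z_2=\infty$, and let $\psi(z_3,\dots,z_n)$ be the coefficient of $z_2$ in $b_2$. Because $b$ is a weighted gradient, $\partial_2b_j/\mu_j=\partial_jb_2/\mu_2$. The coefficient of $z_2$ in $b_j$ is therefore $\lambda_j\partial_j\psi$, with $\lambda_j=-\ii\mu_j/\mu_2$.

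Let $\eta$ be the harmonic $\xi_1^+$ relative to $\Lambda_2$. It is nonzero by Lemma~\ref{lem:harm}. By~\eqref{eq:harm}, the coefficient of $z_2$ in~\eqref{eq:frame2} reads
\begin{equation}
(\eta+\psi\,\xi_2)(q_2)+\sum_{j\ge3}\lambda_j\,\partial_j\psi\;\partial_jq_2=0 .
\label{eq:psi}
\end{equation}
If $n=2$, part 2) of Lemma~\ref{lem:harm} gives $\psi=0$. Part 1) then gives $\eta=0$, a contradiction.

\emph{3) The third joint.} Let $n\ge3$. From now on, superscripts denote harmonics relative to $\Lambda_3$. Multiplying~\eqref{eq:psi} by $\bar R_3^{-1}$ gives
\begin{multline}
(R_3^*\eta+\psi\,R_3^*\xi_2)(q_3)+\lambda_3\,\partial_3\psi\;\xi_3(q_3)\\
+\sum_{j\ge4}\lambda_j\,\partial_j\psi\;\partial_jq_3=0 .
\label{eq:frame3}
\end{multline}
Expand $\psi=\sum_{k\le k_0}\psi_kz_3^k$ at $z_3=\infty$. We compare coefficients in~\eqref{eq:frame3} and apply Lemma~\ref{lem:harm} at generic real values of $v_4,\dots,v_n$. In particular, $\xi_2^+(q_3)\ne0$.

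If $k_0\ge1$, the coefficient of $z_3^{k_0+1}$ gives $\psi_{k_0}\xi_2^+(q_3)=0$. Hence $\psi$ contains no positive power of $z_3$.

Put $\zeta=\eta+\psi_0\xi_2$. The coefficient of $z_3$ gives $\zeta^+(q_3)=0$, and so
\begin{equation}
\eta^++\psi_0\,\xi_2^+=0 . \label{eq:plus}
\end{equation}
Since $\eta^+$ and $\xi_2^+\neq0$ are fixed twists, $\psi_0$ is constant.

The derivative terms in~\eqref{eq:frame3} thus contribute nothing to the coefficient of $z_3^0$, which gives
\[
\zeta^0(q_3)+\psi_{-1}\,\xi_2^+(q_3)=0 .
\]
So $\zeta^0$ has zero angular part. As $\zeta^+=0$, the angular part $\omega$ of $\zeta$ is that of $\zeta^-$, and $\omega\cdot\omega=0$ by~\eqref{eq:null}. On the other hand, in the frame of $\Lambda_2$ we have $\omega=\alpha u_++\psi_0u$ for some $\alpha$, so $\omega\cdot\omega=\psi_0^2$. Therefore $\psi_0=0$, and~\eqref{eq:plus} gives $\eta^+=0$.

Expanding at $z_3=0$ instead exchanges the two signs relative to $\Lambda_3$, and the same argument gives $\eta^-=0$. Hence $\eta=\eta^0$.

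The angular part of $\eta$ is now a complex multiple of the unit direction of $\Lambda_3$. It is also a multiple of the vector $u_+$ of $\Lambda_2$, whose square is zero. So it vanishes. Then $\eta$ is a constant vector that is a multiple of the same two vectors, and it vanishes for the same reason. This contradicts $\eta\ne0$.
\end{proof}

\begin{cor}[Reconfiguration by Task Motions]
\label{cor:pose}
Let Assumption~\ref{asmpt:arm} hold, let the weights be constant, and let $f$ be any task map of which $p$ is an analytic function. Near a generic state, any two joint configurations are connected by a pseudoinverse motion of $f$. This applies to the full tool pose of every revolute arm with distinct consecutive axes.
\end{cor}
\begin{proof}
Every potential of $f$ is a potential of $p$, so the Lie rank of $f$ is $n$. The pose determines the position of every tool point, and one can be chosen off the last axis.
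\end{proof}

Potentials for a general metric $M(v)$ are defined by replacing $D_\mu$ with $M^{-1}$. When $M$ is the inertia matrix, they are the dynamically decoupled coordinates sought in~\cite{albu}. The inertia matrix depends linearly on the inertial parameters of the links.

\begin{cor}[Inertia Metric]
\label{cor:inertia}
Let the arm and the task be as in Corollary~\ref{cor:pose}. Let
\[
M(v)=\operatorname{diag}(\iota_1,\dots,\iota_n)+\sum_k\theta_kM_k(v)
\]
be positive definite, with reflected rotor inertias $\iota_j$, finitely many link parameters $\theta_k$, and fixed analytic symmetric matrices $M_k$. For all $(\iota,\theta)$ outside a proper algebraic set, every potential for $M$ is locally constant.
\end{cor}
\begin{proof}
At a fixed state, the Lie brackets of the fields $M^{-1}\nabla p_a$ are rational functions of $(\iota,\theta)$. By Theorem~\ref{thm:arms}, there are a state and $n$ brackets whose determinant is nonzero for $\iota_j=1$ and $\theta=0$. This determinant is then nonzero outside a proper algebraic set of parameters. For those parameters the Lie rank is $n$.
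\end{proof}

\begin{rem}[Role of Diagonal Weights]
Theorem~\ref{thm:arms} fails for some constant non-diagonal metrics. Give a planar arm with equal links the Euclidean metric in the absolute link angles $\varphi_i$. Its orthogonal distribution is spanned by $\sum_i\sin\varphi_i\,\partial_{\varphi_i}$ and $\sum_i\cos\varphi_i\,\partial_{\varphi_i}$. These generate a three-dimensional Lie algebra, so potentials exist for $n\ge4$. This is the M\"obius symmetry studied by Hausmann~\cite{hausmann}.
\end{rem}

\section{Summary: Orthogonal Foliations and the Slope Closure}
\label{sec:summary}

For a redundant analytic map, the rank $\hat m$ of the slope closure separates three local regimes.
\begin{enumerate}
\item \emph{Integrable Regime, $\hat m=m$:} An orthogonal foliation exists for all weights. The map is equivalent to a module map followed by a normal form. Signed-quadratic maps belong here.

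\item \emph{Partially Integrable Regime, $m<\hat m<n$:} At least $n-\hat m$ independent potentials exist for all weights. For generic state-dependent weights there are no others, and closed task paths reach $\hat m-m$ dimensions of the fiber.

\item \emph{Completely Nonholonomic Regime, $\hat m=n$:} Generic state-dependent weights admit no nonconstant potential. Revolute arms without trivial joints belong here by Theorems~\ref{thm:closure} and~\ref{thm:arms}, and for them no constant diagonal weights are exceptional.
\end{enumerate}

\section{Conclusions}
\label{sec:conclusion}

The logarithmic potential of signed-quadratic systems reflects a symmetry that moves each actuator separately while preserving the task. Near generic states, such symmetries and scalar modules are the only sources of integrability for all weights. They also account for every conserved quantity under generic state-dependent weights. For revolute arms without trivial joints and with constant diagonal weights, not even one exact orthogonal self-motion coordinate exists for the position or pose task. Approximations such as those of~\cite{albu} are therefore unavoidable in that setting.

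Three questions are left open here. The first is the global geometry of the leaves for the general normal form. The second is the number of potentials of an arbitrary map under generic constant weights, which can exceed $n-\hat m$ by Remark~\ref{rem:constant}. The third is the extension of Theorem~\ref{thm:arms} to arms with prismatic joints.

\end{document}
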